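# Identification of Linear Latent Variable Model with a Single Indicator and Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects among latent variables must be inferred from noisy measurements. When each latent variable has two pure indicators, it is known what can be learned from a mixture of Gaussian and non-Gaussian noises. With a single indicator, the variances of the measurement errors become an obstacle, and to our knowledge no exact graphical condition was available even in the Gaussian case.

We give such a condition for every known acyclic graph and every placement of the non-Gaussian noises. It counts *routes*, which are certain paths with at most two edges. The causal coefficients are generically determined up to finitely many values if and only if every set $T$ of non-sink latent variables has route count at least $|T|$. If the inequalities are strict, the coefficients are unique. We also give the exact condition for each single edge and evaluate it by maximum flow.

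The classical generic identification theorems of factor analysis are a special case. Another consequence is that a complete graph on $n$ latent variables can be identified with $\lceil\log_2 n\rceil$ non-Gaussian noises, and with no fewer.

## Introduction

Many quantities in psychology, economics and biology are available only through imperfect measurements. Often there is just one measurement of each, such as a questionnaire score or an assay. Regression on these measurements is biased by an amount that depends on the unknown error variances.

Chen et al. (2022) asked what is identifiable among latent variables when only some of the noises are non-Gaussian. They characterized the identifiable causal directions within a given Markov equivalence class, assuming two pure indicators per latent variable. They hoped that a small set of non-Gaussian noises would be enough, and they listed weaker purity assumptions as future work.

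The second indicator, however, does much of the work. It determines the latent covariance matrix, so the coefficients are known as soon as the graph is. Consider the structure of their running example,

$$L_1\to L_2,\quad L_1\to L_3,\quad L_2\to L_3,\quad L_2\to L_4,\quad L_3\to L_4, \tag{1}$$

with one indicator for each $L_i$. If all noises are Gaussian, no coefficient is identifiable. Making $\varepsilon_1$ non-Gaussian identifies just one coefficient, although $\varepsilon_1$ reaches every variable. Making only $\varepsilon_2$ non-Gaussian identifies all five. Thus the information in a non-Gaussian noise does not simply follow the arrows.

This paper determines where that information goes. Our contributions are the following.

1. We give a necessary and sufficient graphical condition for finite identifiability of each coefficient and each error variance, and a polynomial-time algorithm that checks it.
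2. We prove that the finitely many values reduce to one, except possibly when a count is exactly balanced. We leave uniqueness in that case open, and show that these counts cannot decide it.
3. We find the exact number of non-Gaussian noises that a complete graph needs. We also extend the results to causal directions and to unmeasured non-Gaussian confounders.

## Related Works

Reiersøl (1950) showed that a non-Gaussian regressor identifies a bivariate errors-in-variables model. Geraci (1976) studied simultaneous equations with mismeasured exogenous variables. The idea of assigning the spare restrictions of each equation to unknown error variances appears there, and it is the closest precursor of our condition. In factor analysis, Shapiro (1985) established generic local identifiability up to the Ledermann bound. Bekker and ten Berge (1997) proved generic uniqueness strictly below it.

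For causal graphs under measurement error, Zhang et al. (2017) gave sufficient conditions that use either many leaves or full non-Gaussianity. Dai, Spirtes, and Zhang (2022), Yang et al. (2022, 2024) and Dai et al. (2026) characterize the identifiable structure when all noises are non-Gaussian or the whole mixing matrix is recoverable. Hoyer et al. (2008) allow arbitrary distributions but no latent variables.

For a known graph and covariance information, Dong et al. (2024), Sturma and Drton (2025) and Hochsprung et al. (2026) give sufficient conditions for identifying coefficients. Leung, Drton, and Hara (2016) give separate necessary and sufficient conditions for finite identifiability with one latent source. These works allow latent variables without an indicator. We require one indicator, and in return the condition is exact.

Our proofs borrow three techniques. The first is the determinant expansion behind trek separation (Sullivant, Talaska, and Draisma 2010). The second is the representation of a matroid union by generic column scalings, familiar from rigidity theory (Whiteley 1988). The third is a dimension count for uniqueness, in the spirit of Bekker and ten Berge (1997).

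## Problem Definition

**Definition 1 (Single-indicator model).** *A single-indicator model is a causal model on latent and observed variables that satisfies the following assumptions.*

*A1. [Linear acyclic model] The graph is acyclic, and each variable is a linear function of its parents plus a noise. The noises are independent and centered, with positive finite variances.*

*A2. [1-Purity] Each latent variable has an observed child that has no other parent and no child.*

The other observed variables may be impure, may cause one another, and may cause latent variables.

For each latent variable, fix one child as in A2 and call it the *indicator*. Scale the latent variable so that this loading is one. Deleting the indicators leaves a graph $G$, whose nodes we number $1,\dots,n$ in any causal order. Let $U$ be the set of latent nodes. The model is

$$V_y=\sum_{p\in Pa(y)}b_{yp}V_p+\varepsilon_y,\qquad X_i=\begin{cases}V_i+E_i,& i\in U,\\ V_i,& i\notin U,\end{cases}$$

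and we observe the law of $X$.

Write $Fa(k)=Pa(k)\cup\{k\}$. A *sink* is a node without children in $G$. Let $N$ be the set of nodes $v$ for which $\varepsilon_v$ is non-Gaussian. The errors $E_i$ may have any distribution.

Put $\omega_y=\operatorname{Var}\varepsilon_y$, $d_i=\operatorname{Var}E_i$ and $\theta=(B,\omega)$, where $B=(b_{yp})$. Let $b_y$ be row $y$ of $B$, written as a column, and let $u_y=e_y-b_y$. Let $a_v$ be column $v$ of $(I-B)^{-1}$, and let $\Sigma=\operatorname{Cov}V$. A statement holds *generically* if it holds for all $\theta$ outside a proper algebraic subset.

**Definition 2 (Identifiability).** *A rival is a model on the same graph, with any coefficients and noise laws, that gives the same law of $X$. A parameter is identifiable if, for generic $\theta$ and all noise and error laws consistent with $\theta$ and $N$, it has the same value in every rival. It is finitely identifiable if it has finitely many values among the rivals.*

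Rivals need not have the same set $N$. A law *has a Gaussian component* if it is the convolution of some law with a nondegenerate Gaussian. Such laws can be non-Gaussian, and they approximate every law. Our negative results hold whenever all noises and errors have Gaussian components.

## Identification of Structural Model

If the error variances were known, regression would give $B$. We therefore count the restrictions that each structural equation places on these variances. We then show how the restrictions of different equations combine, and finally turn to uniqueness. The proofs are collected in the Supplementary Material.

**Definition 3 (Route).** *A route for a node $y$ is a triple $(p,k,q)$ in which*

- *the start $p$ is a latent parent of $y$;*
- *the middle $k$ satisfies $k<y$ and $p\in Fa(k)$;*
- *the end $q$ is either a member of $Fa(k)\setminus Pa(y)$ or, if $k\in N$, the symbol $\varepsilon_k$.*

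*Routes are disjoint if they have distinct starts, distinct middles and distinct ends. For $T\subseteq U$, let $r_y(T)$ be the largest number of disjoint routes for $y$ that start in $T$. The route count of $T$ is*

$$f(T)=\sum_y r_y(T).$$

*For $j\in Pa(y)$, define $r_y^j(T)$ like $r_y(T)$, but also allow the end $q=j$ when $j\in Fa(k)$.*

**Remark 1.** *A route has one of five shapes. The shapes $p\leftarrow q$, $\;p\to q$ and $p\to k\leftarrow q$ use a missing edge $q\to y$. The shapes $p\leftarrow\varepsilon_p$ and $p\to k\leftarrow\varepsilon_k$ use a non-Gaussian noise. The last shape lets a non-Gaussian child give information about its parents.*

**Example 1.** *Take (1) with $N=\{2\}$. Node 3 has the routes $(1,2,\varepsilon_2)$ and $(2,2,\varepsilon_2)$, which are not disjoint. Node 4 has the disjoint routes $(2,2,\varepsilon_2)$ and $(3,3,1)$. Nodes 1 and 2 have no routes. Hence $f(\{1,2,3\})=3$.*

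We first reduce the problem to algebra. Let $\Phi(\theta)$ list the columns $a_v$ for $v\in N$, together with all entries of $\Sigma$ except the $\Sigma_{ii}$ with $i\in U$. This is a polynomial map.

**Lemma 1.** *Suppose that all edge coefficients of $\theta$ are nonzero.*

*(a) The parameter $\theta'$ of every rival satisfies $\Phi(\theta')=\Phi(\theta)$.*

*(b) If all noises and errors have Gaussian components, then every real solution of $\Phi(\theta')=\Phi(\theta)$ close enough to $\theta$ is the parameter of a rival.*

Next we separate this system by equation. Put

$$K_y=\sum_{k<y}u_ku_k^{\top}/\omega_k .$$

This is the inverse of the leading $(y-1)\times(y-1)$ block of $\Sigma$, padded with zeros. Form a matrix $R_y$ from row $q$ of $K_y$ for each $q<y$ outside $Pa(y)$, and the row $u_v^\top/\omega_v$ for each $v<y$ in $N$. Then set its columns outside $U\cap Pa(y)$ to zero. Vectors indexed by $U$ are extended by zero.

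**Lemma 2.** *If $\Phi(\theta')=\Phi(\theta)$ and $\Delta=\Sigma(\theta')-\Sigma(\theta)$, then for every $y$*

$$b_y-b_y'=K_y\Delta b_y',\qquad R_y\Delta b_y'=0. \tag{2}$$

*Moreover, the kernel of the differential $d\Phi_\theta$ is isomorphic to*

$$\mathcal K=\{\delta\in\mathbb C^U:\ R_y\operatorname{diag}(b_y)\,\delta=0\text{ for all }y\}.$$

*The tangent vector that corresponds to $\delta$ has $\dot\Sigma=\operatorname{diag}(\delta)$ and $\dot b_y=-K_y\operatorname{diag}(b_y)\delta$.*

**Lemma 3.** *Generically, the columns $T$ of $R_y$ have rank $r_y(T)$. If row $j\in Pa(y)$ of $K_y$ is included in the construction of $R_y$, they have rank $r_y^j(T)$.*

Different equations share parameters, so their restrictions might be dependent in ways that no graph records. The next lemma excludes this. The reason is that $b_y$ occurs neither in $R_y$ nor in the restrictions of any earlier equation.

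**Lemma 4.** *Generically, $\dim\mathcal K=\kappa$, where*

$$\kappa=\max_{T\subseteq U}\big(|T|-f(T)\big).$$

*The formula remains true, with $r_y^j$ in place of $r_y$, if one matrix $R_y$ is enlarged as in Lemma 3.*

**Definition 4 (Critical sets).** *A set $T\subseteq U$ is critical if $|T|-f(T)=\kappa$. It is irreducible if $f(T\setminus\{p\})=f(T)$ for all $p\in T$. Let $T_0$ be the smallest critical set, and let $T_1$ be the largest irreducible critical set.*

These sets exist because $f$ is submodular, by Lemma 3. Submodularity makes the critical sets closed under union and intersection, and the irreducible sets closed under union. The set $T_0$ is irreducible by minimality, so $T_0\subseteq T_1$.

**Theorem 1 (Finite identifiability).** *Suppose that A1 and A2 hold.*

1. *The error variance $d_i$ is finitely identifiable if and only if $i\notin T_0$.*
2. *The coefficient $b_{yj}$ is finitely identifiable if and only if $r_y^j(T_0)=r_y(T_0)$.*

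*If a parameter fails its condition, then for generic $\theta$ it takes a continuum of values among the rivals whenever all noises and errors have Gaussian components.*

A differential cannot detect distant solutions. However, (2) is exact, and it involves the same matrices $R_y$. This lets the same counts control all solutions.

**Theorem 2 (Uniqueness).** *Suppose that A1 and A2 hold. If $i\notin T_1$, then $d_i$ is identifiable. If $r_y^j(T_1)=r_y(T_1)$, then $b_{yj}$ is identifiable. In particular, when $T_0=T_1$, the conditions of Theorem 1 are necessary and sufficient for identifiability.*

The count $f$ and the set $T_1$ can depend on the causal order, and any order may be used. By Lemma 4 and Theorem 1, $\kappa$ and $T_0$ do not depend on it.

**Example 2.** *Consider (1) again.*

- *For $N=\emptyset$, we have $T_0=\{1,2,3,4\}$, and every edge fails the test.*
- *For $N=\{1\}$, we have $f(\{2,3\})=1$ and $T_0=T_1=\{2,3,4\}$. Only $b_{21}$ is identifiable.*
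- *For $N=\{2\}$, we have $T_0=T_1=\{4\}$. All five coefficients are identifiable from four measured variables.*

A latent sink starts no route, so its error variance is never identifiable. This does not affect any coefficient. For the whole model we obtain the following.

**Theorem 3 (Identification of Structural Model).** *Suppose that A1 and A2 hold. The matrix $B$ is finitely identifiable if and only if*

$$f(T)\ge |T|\quad\text{for every set }T\text{ of non-sink latent nodes}. \tag{3}$$

*If, in addition, the inequality is strict for every such set that is nonempty and irreducible, then $B$ is identifiable.*

We now return to causal directions. Like Chen et al. (2022), we take the Markov equivalence class as given. Let $N^*$ be $N$ without the latent sinks, and let $T_1^{\emptyset}$ be the set $T_1$ computed as if $N$ were empty.

**Theorem 4 (Causal directions).** *Allow rivals on any DAG $G'$ that is Markov equivalent to $G$, with the same indicators and with nonzero edge coefficients. Suppose that $Fa(v)\cap T_1^{\emptyset}=\emptyset$ for all $v\in N^*$. Then, generically, every rival has*

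$$Pa_{G'}(v)=Pa_G(v)\quad\text{for all }v\in N^*.$$

*Conversely, if the errors of the latent sinks have Gaussian components, every such $G'$ carries a rival.*

Under this hypothesis, one indicator gives the same orientations as direct observation (Hoyer et al. 2008), except that the non-Gaussianity of latent sinks is lost.

Finally, non-Gaussianity can replace the indicator of a confounder altogether.

**Proposition 1 (Unmeasured confounders).** *Let $H\subseteq U\cap N$ consist of root nodes with at least two children each, and suppose that their indicators are not observed. Admit only rivals with the same set $N$ in which the observed parts of the columns $a_v$, for non-sinks $v\in N$, are nonzero and parallel neither to one another nor to a coordinate axis. (This holds generically.) Then an edge that does not leave $H$ is finitely identifiable if and only if it passes the test of Theorem 1, computed with $H$ kept in $U$ and removed from $N$.*

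## An Algorithm for Deciding Identifiability with Arbitrary Distribution

Condition (3) has exponentially many inequalities, but one flow network checks them all. For each route $(p,k,q)$ for a node $y$, include the path

$$\text{source}\to p\to(y,p,1)\to(y,k,2)\to(y,q,3)\to\text{target}.$$

Equal labels denote the same vertex, and every internal vertex has capacity one.

**Algorithm 1: Route test**

**Require:** $G$, $U$, $N$
**Ensure:** A label for every edge

1. Build the network and compute its maximum flow $\mu$.
2. Set $T_0\leftarrow\{i\in U:$ the maximum flow is still $\mu$ when $i$ has capacity $0\}$.
3. Set $T_1\leftarrow\{i\in U:$ the maximum flow is still $\mu$ when $i$ has capacity $2\}$.
4. While some $p\in T_1$ has $f(T_1\setminus\{p\})<f(T_1)$, remove $p$ from $T_1$.
5. Label each edge $j\to y$ as follows:
   - "not finitely identifiable" if $r_y^j(T_0)>r_y(T_0)$;
   - "identifiable" if $r_y^j(T_1)=r_y(T_1)$;
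   - "finitely identifiable" otherwise.

**Theorem 5.** *We have $\kappa=|U|-\mu$. Algorithm 1 computes the sets of Definition 4, and its labels are correct.*

**Complexity analysis.** If $G$ has $m$ edges, the network has $O(n(n+m))$ arcs and flow at most $n$. One maximum flow therefore takes time $O(n^2(n+m))$. It already decides (3), which holds exactly when $\mu$ equals the number of non-sink latent nodes. The other steps use polynomially many flows on networks of this size or smaller.

## Case Studies

We report no experiments. Instead we solve two families exactly.

### Factor Analysis

A generic factor model with $\ell$ factors and $\ell+s$ measured variables can be written with a complete DAG on $\ell$ latent nodes, one indicator for each, and $s$ further common children. Take $N=\emptyset$. The routes for a child end at the earlier children, so

$$f(T)=\sum_{j=0}^{s-1}\min(j,|T|).$$

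This is concave in $|T|$, so only $|T|=\ell$ needs checking. Condition (3) becomes $s(s-1)/2\ge \ell$, which is the Ledermann bound, and the strict versions also agree. Theorem 3 thus contains the results of Shapiro (1985) and of Bekker and ten Berge (1997).

**Example 3 (Route counts cannot decide the balanced case).** *Take $\ell=s=3$, with common children $Y_1,Y_2,Y_3$. Every $r_y$ is the same whether the latent graph is empty or complete. In both cases $T_0=\emptyset$ and $T_1=U$. With $\Gamma=\operatorname{Cov}(L)$ and $C=\operatorname{Cov}(L,Y)$, the unknown diagonal of $\Gamma$ must satisfy*

$$\operatorname{Cov}(Y_i,Y_j)=(C^\top\Gamma^{-1}C)_{ij},\qquad i<j.$$

*For the empty graph, this is a generically nonsingular linear system in the $1/\Gamma_{pp}$. The model is identifiable.*

*For the complete graph, let $J$ be the all-ones matrix, $C=I+J/3$ and $\Gamma=(x-1)I+J$. The right-hand sides equal $1/10$ for both $x=3$ and $x=6$. Both solutions are admissible if the indicators have variance $7$ and the $Y_i$ have variance $1$.*

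*The diagonal and off-diagonal entries $(\alpha,\beta)$ of $\Gamma^{-1}C$ are $(7/15,-1/30)$ and $(13/60,1/60)$, respectively. The Jacobian determinant of the system is $\pm\beta^3(\alpha-\beta)^2(2\alpha+\beta)$, which is nonzero at both. So two solutions persist on an open set, and the model is not identifiable.*

### Complete Graphs

A complete graph has no missing edges, so every route must use a non-Gaussian noise. Nevertheless, very few such noises are needed.

**Theorem 6.** *Let $G$ be the complete DAG on $n\ge2$ nodes, all latent, and let $D=\{n-v:\ v\in N,\ v<n\}$. Then $B$ is finitely identifiable if and only if*

$$\sum_{h\in D,\ h\le t}h\ \ge\ t\qquad\text{for }t=1,\dots,n-1. \tag{4}$$

*This requires at least $\lceil\log_2n\rceil$ non-Gaussian noises. If $D$ consists of the $\lceil\log_2n\rceil$ powers of two below $n$, then $B$ is identifiable.*

For example, ten suitably placed non-Gaussian noises determine all $499{,}500$ coefficients among a thousand latent variables in a known order, each measured once with unknown error variance.

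## Conclusion

We characterized finite identifiability in linear latent variable models with one pure indicator per latent variable, for any mixture of Gaussian and non-Gaussian noises. Missing edges and non-Gaussian noises contribute to a single count, and any surplus in that count gives uniqueness.

Three questions are not settled here: uniqueness on $T_1\setminus T_0$, recovery of an unknown Markov equivalence class, and Gaussian confounders without any indicator. The last contains the local uniqueness problem for low-rank matrix completion (Singer and Cucuringu 2010), since pairwise confounders can hide any chosen covariances of a factor model.

## Supplementary Material

Let $\Theta\cong\mathbb C^m\times(\mathbb C\setminus\{0\})^n$ be the set of complex parameters with all $\omega_y\neq0$. It is irreducible, and Lemmas 2–4 are proved on it. Primes denote quantities computed from $\theta'$. The structural equations give

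$$u_k^\top a_v=\mathbf 1\{k=v\},\qquad \Sigma u_v=\omega_va_v,\qquad \Sigma_{yy}=b_y^\top\Sigma b_y+\omega_y,$$

and, for $i,v<y$,

$$\Sigma_{iy}=(\Sigma b_y)_i,\qquad (a_v)_y=b_y^\top a_v,\qquad K_ya_v=u_v/\omega_v. \tag{5}$$

We use three published results.

**Fact 1** (Kagan, Linnik, and Rao 1973, Theorem 10.3.1; Eriksson and Koivunen 2004, Theorem 1; combined with Marcinkiewicz's theorem). Let $X$ be a finite linear mixture of independent nonconstant sources, with sources that have parallel columns merged. Then the law of $X$ determines the set of lines spanned by the columns of the non-Gaussian sources.

**Fact 2** (Matroid union; Schrijver 2003, Chapter 42). Let $\rho_y$ be the rank functions of matroids on a finite set $U$. The largest union of independent sets, one from each matroid, has size $\min_{T\subseteq U}\big(|U\setminus T|+\sum_y\rho_y(T)\big)$.

**Fact 3** (Fibre dimension; Shafarevich 2013, Chapter 1, §6.3). For a dominant morphism $Z\to Y$ of irreducible varieties, every component of a nonempty fibre has dimension at least $\dim Z-\dim Y$, with equality for generic fibres. Consequently, if any constructible set $Z$ maps to an irreducible $Y$ and $\dim Z<\dim Y+\kappa$, the generic fibre has dimension less than $\kappa$. For $\kappa=0$ this means that it is empty.

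### Proof of Lemma 1

(a) Equality of the observed covariances gives equality of all entries of $\Sigma$ listed in $\Phi$.

Let $v\in N$. If $v$ is a sink, then $a_v=e_v=a_v'$. Otherwise let $y$ be its first child. Then $(a_v)_y=b_{yv}\ne0$, so $a_v$ is not parallel to a coordinate axis. It is not parallel to another $a_w$ either, since $I-B$ is invertible. By Fact 1, it is parallel to some $a'_w$. The first nonzero entry of $a'_w$ is a one in position $w$, and that of $a_v$ is a one in position $v$. Hence $w=v$ and $a_v'=a_v$.

(b) Put $d_i'=d_i+\Sigma_{ii}-\Sigma'_{ii}$. Write each $E_i$, and each $\varepsilon_v$ with $v\in N$, as a nondegenerate Gaussian plus an independent remainder. Keep the remainders, and adjust the Gaussian variances to obtain the totals $d'_i$ and $\omega'_v$. This is possible for $\theta'$ near $\theta$. Give every other node $y$ a Gaussian noise of variance $\omega_y'$.

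The remainders enter $X$ through the same columns in both models. The total covariances agree, so the Gaussian parts of $X$ have the same covariance. The two laws are therefore equal. ∎

### Proof of Lemma 2

The matrix $\Delta$ is diagonal and supported on $U$. By (5), the equalities $\Sigma'_{iy}=\Sigma_{iy}$ for $i<y$ say that $\Sigma(b_y-b_y')$ and $\Delta b_y'$ agree in the first $y-1$ coordinates. Multiplying by $K_y$ gives the first equation of (2).

Its left side vanishes outside $Pa(y)$. So the rows of $R_y$ taken from $K_y$ annihilate $\Delta b'_y$. For $v\in N$ with $v<y$, the equality $a_v'=a_v$ and (5) give

$$0=a_v^\top(b_y-b_y')=u_v^\top\Delta b_y'/\omega_v .$$

This proves the second equation.

Now take a tangent vector in $\ker d\Phi_\theta$. It has $\dot\Sigma=\operatorname{diag}(\delta)$ with $\delta\in\mathbb C^U$, and $\dot a_v=0$ for $v\in N$. Differentiating (5) and repeating the argument gives $\dot b_y=-K_y\operatorname{diag}(b_y)\delta$ and $\delta\in\mathcal K$. The formula for $\Sigma_{yy}$ then determines $\dot\omega_y$, so $\delta$ determines the tangent vector.

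Conversely, let $\delta\in\mathcal K$ and define $\dot b_y$ by this formula. The rows of $R_y$ show that $\dot b_y$ is supported on $Pa(y)$, and that $\dot b_y^\top a_v=0$ for $v\in N$ with $v<y$. Choose the $\dot\omega_y$ successively so that $\dot\Sigma_{yy}=\delta_y$. Induction on $y$ in (5) gives $\dot\Sigma_{iy}=0$ for $i<y$, and $(\dot a_v)_y=0$ for $v\in N$. So this tangent vector lies in the kernel. ∎

### Proof of Lemma 3

Define two matrices with rows indexed by $k<y$. The matrix $P$ has a column for each start $p\in T\cap Pa(y)$, with entries $(I-B)_{kp}$. The matrix $Q$ has a column for each row of $R_y$. This column has entries $(I-B)_{kq}$ for a node $q$, and equals $e_v$ for a symbol $\varepsilon_v$.

The columns $T\cap Pa(y)$ of $R_y$ form the matrix $Q^\top\operatorname{diag}(1/\omega_k)P$. By the Cauchy–Binet formula, its minor with rows $F$ and columns $S$ is

$$\sum_{M}\det Q_{M,F}\ \det P_{M,S}\ \prod_{k\in M}\omega_k^{-1}.$$

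Different sets $M$ give different monomials in the $\omega_k^{-1}$. So the minor is a nonzero function exactly when both determinants are nonzero polynomials for some $M$.

Each column of $P$ or $Q$ has one entry equal to $1$. Within each matrix, the other nonzero entries are distinct indeterminates, up to sign. Distinct perfect matchings of the support of a square submatrix therefore give distinct monomials. Its determinant is nonzero exactly when such a matching exists.

A matching of $S$ to $M$, together with a matching of $M$ to $F$, is precisely a family of disjoint routes. This proves the first claim. Adding column $j$ of $I-B$ to $Q$ proves the second. ∎

### Proof of Lemma 4

Work over the field of rational functions in $\theta$. Let $W_y$ be the matrix with columns $U$ obtained by stacking $R_z\operatorname{diag}(b_z)$ for $z\le y$. Neither $W_{y-1}$ nor $R_y$ involves $b_y$.

Consider a square minor of $W_y$ with columns $S$, rows $F$ from $W_{y-1}$, and rows $F'$ from the last block. Its Laplace expansion is

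$$\sum_{\substack{S'\subseteq S\cap Pa(y)\\ |S'|=|F'|}}\pm\det(W_{y-1})_{F,\,S\setminus S'}\ \det(R_y)_{F',S'}\ \prod_{p\in S'}b_{yp}.$$

The monomials in $b_y$ are distinct, so the terms cannot cancel. Thus $S$ is independent in $W_y$ exactly when it splits into a set independent in $W_{y-1}$ and a set independent in $R_y$.

By induction, the column matroid of $W_n$ is the union of the column matroids of the $R_y$. Fact 2 and Lemma 3 give $\operatorname{rank}W_n=|U|-\kappa$, and $\mathcal K=\ker W_n$. An enlarged $R_y$ still does not involve $b_y$ or any later coefficient, so the same proof covers that case. ∎

### Proof of Theorem 1

Let $g(\theta)$ be $\Sigma_{ii}$ or $b_{yj}$. Since $d_i=\operatorname{Var}X_i-\Sigma_{ii}$, it suffices to study $g$.

Suppose first that $dg$ vanishes on $\ker d\Phi$ generically. By the Jacobian criterion for algebraic dependence, there is a polynomial identity $\sum_t c_t(\Phi)g^t=0$ whose leading coefficient is not identically zero on $\Theta$. For generic $\theta$, the function $g$ therefore takes finitely many values on the whole fibre through $\theta$. Lemma 1(a) gives finite identifiability.

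Otherwise, at a generic real $\theta$, the map $\Phi$ has locally constant rank and $dg$ is nonzero on its kernel. The real fibre is then locally a manifold on which $g$ takes an interval of values. Lemma 1(b) turns these points into rivals.

It remains to decide which case occurs. For $g=\Sigma_{ii}$, the first case means that $\delta_i=0$ throughout $\mathcal K$. Equivalently, replacing $U$ by $U\setminus\{i\}$ does not lower $\dim\mathcal K$. By Lemma 4, this says that some critical set omits $i$, that is, $i\notin T_0$.

For $g=b_{yj}$, Lemma 2 shows that the first case means that adding row $j$ of $K_y$ to $R_y$ does not lower $\dim\mathcal K$. By Lemma 4, this says that $r_y^j(T)=r_y(T)$ for some critical set $T$. By Lemma 3, this equality says that the added row lies in the row space of $R_y$ on the columns $T$. That property passes to subsets of $T$. So it holds for some critical set exactly when it holds for $T_0$. ∎

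### Proof of Theorem 2

We prove the following claim.

> $(\ast)$ For generic $\theta$, every $\theta'\in\Theta$ with $\Phi(\theta')=\Phi(\theta)$ has $\Sigma'-\Sigma$ supported on $T_1$.

Let $\Theta^\circ$ be the dense open set on which all edge coefficients are nonzero and every set of columns of every $R_y$ has its generic rank. For $T\subseteq U$, let $Z_T$ be the set of pairs $(\theta,\theta')\in\Theta^\circ\times\Theta^\circ$ such that $\Phi(\theta')=\Phi(\theta)$ and the diagonal of $\Delta=\Sigma'-\Sigma$ has support exactly $T$.

*Step 1: $Z_T$ is empty unless $T$ is irreducible.* Suppose that $r_y(T\setminus\{p\})<r_y(T)$ for some $y$ and $p\in T$. Then $p\in Pa(y)$, and column $p$ of $R_y$ is not spanned by the other columns in $T$. Equation (2) forces $\Delta_{pp}b'_{yp}=0$, which is impossible on $Z_T$.

*Step 2: $\dim Z_T\le\dim\Theta+|T|-f(T)$.* Map a pair to $(\Delta,\omega,b_1',\dots,b_n')$. The matrix $K_y$ depends only on $\omega$ and $b_1,\dots,b_{y-1}$. So the first equation of (2) recovers $b_1,\dots,b_n$ successively from these data. Then $\Sigma'=\Sigma+\Delta$ determines $\omega'$. The map is therefore injective.

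The same recursion shows that $\Delta$, $\omega$ and $b'_1,\dots,b'_{y-1}$ determine $R_y$. Given these, the second equation of (2) confines $b_y'$ to a linear space of dimension $|Pa(y)|-r_y(T)$. Adding the dimensions along the successive projections gives

$$\dim Z_T\le |T|+n+\sum_y\big(|Pa(y)|-r_y(T)\big)=\dim\Theta+|T|-f(T).$$

*Step 3: proof of $(\ast)$.* Let $Y$ be the closure of $\Phi(\Theta)$. Lemmas 2 and 4 give $\dim Y=\dim\Theta-\kappa$. Let $O_\theta$ be the set of $\theta'$ in the fibre through $\theta$ for which $\Delta$ is not supported on $T_1$. This set is Zariski open in the fibre. By Fact 3, it is either empty or of dimension at least $\kappa$.

If $T\not\subseteq T_1$, then $T$ is not both irreducible and critical. Steps 1 and 2 show that $Z_T$ is then empty or has dimension less than $\dim\Theta+\kappa$. Apply Fact 3 to the projections $Z_T\to\Theta$ for these finitely many $T$. For generic $\theta$, we obtain $\dim(O_\theta\cap\Theta^\circ)<\kappa$.

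Also $\dim(\Theta\setminus\Theta^\circ)<\dim Y+\kappa$. Applying Fact 3 to $\Phi:\Theta\setminus\Theta^\circ\to Y$ gives $\dim(O_\theta\setminus\Theta^\circ)<\kappa$ for generic $\theta$. Hence $O_\theta$ is empty, which proves $(\ast)$.

By Lemma 1(a) and $(\ast)$, every rival has $d_i'=d_i$ for $i\notin T_1$. Moreover, $\Delta b_y'$ is supported on $T_1\cap Pa(y)$ and is annihilated by $R_y$. If $r_y^j(T_1)=r_y(T_1)$, row $j$ of $K_y$ annihilates it as well. Then (2) gives $b'_{yj}=b_{yj}$. ∎

### Proof of Theorem 3

Adding a latent sink to $T$ raises $|T|$ by one and leaves $f$ unchanged. Therefore (3) holds exactly when the set of latent sinks is critical, that is, when it equals $T_0$.

In that case $r_y^j(T_0)=r_y(T_0)=0$ for every edge, and Theorem 1 gives finite identifiability of $B$.

Otherwise $T_0$ contains a node $p$ with a child $y$. Generically some $\delta\in\mathcal K$ has $\delta_p\ne0$. Since $K_y$ is invertible on the first $y-1$ coordinates, Lemma 2 gives $\dot b_y\ne0$. By the proof of Theorem 1, some coefficient is not finitely identifiable.

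Finally, assume (3). The non-sinks of $T_1$ form an irreducible set $T$ with $f(T)=|T|$. Under the strict inequalities this set is empty, and Theorem 2 applies to every edge. ∎

### Proof of Theorem 4

Markov equivalent DAGs parametrize the same positive definite covariance matrices. So the matrix $\Sigma'$ of a rival on $G'$ also comes from a parameter on $G$. Claim $(\ast)$, with $N$ empty, shows that $\Sigma'-\Sigma$ is supported on $T_1^\emptyset$. For $v\in N^*$, the hypothesis now gives

$$\Sigma'u_v=\Sigma u_v=\omega_va_v .$$

The column $a_v$ is parallel to no $e_i$ with $i\in U$. By Fact 1, it is parallel to a column $a_w'$ of the rival. Since $\Sigma'u_w'=\omega_w'a_w'$ and $\Sigma'$ is invertible, $u_v$ is parallel to $u_w'$.

Hence $w\in Fa(v)$ and $(a_v)_w\ne0$. As $a_v$ vanishes on $Pa(v)$, we get $w=v$ and $u'_v=u_v$. Comparing supports gives $Pa_{G'}(v)=Pa_G(v)$.

For the converse, split $\varepsilon_i+E_i$ at each latent sink into a small Gaussian and an independent remainder. Treat the Gaussian as the structural noise and the remainder as the error. This preserves the law of $X$ and makes $N=N^*$. Choose the small variances generically, so that $\Sigma$ remains faithful to $G$.

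Now factor $\Sigma$ according to $G'$, as in Hoyer et al. (2008). Faithfulness makes all edge coefficients nonzero. A node $v\in N^*$ is regressed on the same parents as before, so $u_v$, $\omega_v$ and $a_v=\Sigma u_v/\omega_v$ are unchanged. Keep the noises of these nodes and the errors, and make the other noises Gaussian. The argument of Lemma 1(b) shows that the law of $X$ is unchanged. ∎

### Proof of Proposition 1

Let $\Phi$ be defined with $N\setminus H$ in place of $N$, and let $\bar a_v$ be $a_v$ without the coordinates in $H$. Let $\Psi(\theta)$ list the entries of $\Sigma$ in $\Phi$ that do not involve $H$, together with the lines spanned by $\bar a_v$ for the non-sinks $v\in N$.

For a root $h$, column $h$ of $\Sigma$ is $\omega_ha_h$. So equality of $\Phi$ implies equality of $\Psi$.

Conversely, suppose that $\Psi(\theta')=\Psi(\theta)$. For $v\in N\setminus H$, both $a_v$ and $a_v'$ vanish on $H$ and equal one in position $v$, so they coincide. For $h\in H$, rescaling $V_h'$ achieves $\omega_h'\bar a_h'=\omega_h\bar a_h$. After these rescalings, $\Phi(\theta')=\Phi(\theta)$.

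The rescalings do not change the coefficient $g$ of an edge that does not leave $H$. Thus $g$ takes finitely many values on generic fibres of $\Psi$ exactly when it passes the test.

By Fact 1, every admitted rival satisfies $\Psi(\theta')=\pi\Psi(\theta)$ for one of finitely many permutations $\pi$ of the lines. Let $Y$ be the closure of the image of $\Psi$, which is irreducible. If $\pi Y\ne Y$, there is no such rival for generic $\theta$. If $\pi Y=Y$, then $\pi\Psi(\theta)$ is a generic point of $Y$. So passing the test implies finite identifiability.

If the test fails, use the construction of Lemma 1(b), rescaling the remainder of each $\varepsilon_h$, $h\in H$, so that its contribution to the observed variables is unchanged. This gives a continuum of values of $g$. ∎

### Proof of Theorem 5

Give each vertex $i\in U$ an integer capacity $c_i$. An integral flow chooses disjoint routes for each $y$, with at most $c_i$ routes starting at $i$ in total. Apply Fact 2 with $i$ replaced by $c_i$ parallel copies. The maximum flow is

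$$\min_{T\subseteq U}\Big(\sum_{i\in U\setminus T}c_i+f(T)\Big).$$

With all capacities one, this is $|U|-\kappa$. Setting $c_i=0$ preserves the minimum exactly when every critical set contains $i$. Setting $c_i=2$ preserves it exactly when some critical set contains $i$. So Lines 2 and 3 compute the smallest and the largest critical set.

Each removal in Line 4 lowers both $|T|$ and $f(T)$ by one, so the set stays critical. By submodularity, no element of an irreducible subset is ever removed. The loop therefore ends at the largest irreducible critical set. Theorems 1 and 2 justify the labels. ∎

### Proof of Theorem 6

The routes for $y$ are the triples $(p,k,\varepsilon_k)$ with $p\le k<y$ and $k\in N$. For $S_t=\{n-t,\dots,n-1\}$, this gives

$$r_y(S_t)=|\{k\in N:\ n-t\le k<y\}|.$$

Summing over $y$ shows that $f(S_t)$ is the left side of (4).

Let $T$ be any set of $t$ non-sinks. Its $j$th smallest element is at most that of $S_t$, and a route stays valid when its start is lowered. Hence $f(T)\ge f(S_t)$, and (3) is equivalent to (4).

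Write $D=\{h_1<\dots<h_s\}$. Taking $t=h_j-1$ in (4) gives $h_j\le1+h_1+\dots+h_{j-1}$, and so $h_j\le2^{j-1}$ by induction. Taking $t=n-1$ gives $n\le2^s$. This is the lower bound.

Now let $D$ consist of the powers of two below $n$, and consider a rival with $\Sigma'=\Sigma+\Delta$. We show, for $h\in D$ in decreasing order, that $\Delta_{ii}=0$ for all $i\le n-h$. At the step for $h$, this is known for $i\le n-2h$. For the largest $h$, that statement is vacuous.

Put $v=n-h$, $\gamma=u_v/\omega_v$ and $\gamma'=u'_v/\omega'_v$. Both vectors are supported on $\{1,\dots,v\}$. Lemma 1(a) gives

$$\Sigma\gamma=a_v=\Sigma'\gamma'.$$

The matrices $\Sigma$ and $\Sigma'$ agree on the columns $1,\dots,v$ and the rows $\{i:\ i\le n-2h\text{ or }i>v\}$. There are at least $v$ such rows. Since $G$ is complete, $\Sigma$ is a generic symmetric matrix, so this submatrix has rank $v$.

It follows that $\gamma'=\gamma$, and hence $\Delta\gamma=0$. The first $v$ entries of $\gamma$ are nonzero, so $\Delta_{ii}=0$ for $i\le v$. This completes the step.

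At $h=1$ we obtain $\Delta_{ii}=0$ for all $i<n$. Equation (2) then gives $B'=B$. ∎
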